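# Directed graph segmentation: an approximation ratio that is optimal under Unique Games when backward edges are expensive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed graph segmentation (DGS), introduced by Kumpulainen and Tatti, asks for a sequence of $k$ non-empty node groups. The cost is the $k$-means loss of the node features plus a penalty $\lambda_f$ for each forward and $\lambda_b$ for each backward cross edge. Their approximation guarantees hold only for fixed centroids and grow with $k$. We study the full problem, with free centroids and $k$ in the input.

Let $0<\lambda_f\le\lambda_b$ and $\rho=\lambda_b/\lambda_f$. We turn any $\alpha$-approximation for $k$-means into a $(\max(1+2\alpha,1+\rho)+\epsilon)$-approximation for DGS. Assuming the Unique Games Conjecture, we show that the ratio $1+\rho-\epsilon$ is NP-hard, even for acyclic graphs with one feature per node. Under this assumption the approximation threshold is exactly $1+\rho$ when $\rho\ge2$ and the dimension is fixed, and when $\rho\ge13$ in any dimension.

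We also give a $4\rho$-approximation for fixed centroids and non-empty groups. We show that this problem is NP-hard on paths, which answers a question of Kumpulainen and Tatti.

## 1 Introduction

In a citation network or a discussion thread, the nodes have content and the edges have a direction. Kumpulainen and Tatti [1] proposed to summarize such a network by a sequence of groups. Nodes in a group should have similar features, and few edges should run between groups, especially backward. They showed that the resulting problem, DGS, is hard, and they gave several heuristics. For the subproblem with given centroids they proved the ratio $k-1$, and $(k+1)/3$ when the penalties are equal.

This leaves open how well DGS itself can be approximated. The problem contains $k$-means, because centroids must be chosen. It contains multiway cut, because nodes must be assigned to them. It contains minimum $k$-cut, because no group may be empty. Solving these parts one after another pays for the cross edges twice. We show that, when backward edges are sufficiently expensive, the whole problem can be approximated within $1+\lambda_b/\lambda_f+\epsilon$, and that this is optimal under the Unique Games Conjecture.

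First, we give a local search based on minimum cuts. It assigns the nodes and creates $k$ non-empty groups at the same time, so it pays for the cross edges only once.

Next, we choose the centroids with a convex program. A quadratic term keeps the fractional solution from deviating from the data in the direction opposite to the unknown optimum. As a result, an $\alpha$-approximation for $k$-means multiplies the $L_2$ loss by only $1+2\alpha+\epsilon$.

We then prove the matching lower bound. A reduction cannot prescribe assignment costs here, since a solution may place its centroids anywhere. We control the centroids with random nested intervals on the real line.

Table 1 summarizes the results. For small $\rho$, with exactly $k$ groups and $k$ in the input, our bounds do not meet.

**Table 1.** Polynomial-time ratios, where $0<\lambda_f\le\lambda_b$, $\rho=\lambda_b/\lambda_f$, and $d$ is the number of features. The bounds $1+\rho-\epsilon$ assume the Unique Games Conjecture.

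| Setting | Ratio | Hardness |
|---|---|---|
| DGS, $d$ fixed | $\max(3,1+\rho)+\epsilon$ | $1+\rho-\epsilon$ |
| DGS, any $d$ | $\max(14,1+\rho)+\epsilon$ | $1+\rho-\epsilon$ |
| DGS, $k$ fixed | $1+\rho+\epsilon$ | $1+\rho-\epsilon$ for some $k=k(\epsilon,\rho)$ |
| DGS, up to $4k$ groups allowed | $1+\rho+\epsilon$ | $1+\rho-\epsilon$ |
| Fixed centroids, non-empty groups | $4\rho$ | NP-hard on paths for $\rho=1$ |

Section 2 defines the problems and states the main results, and Section 3 discusses earlier work. The algorithm is developed in Sections 4 and 5, and the lower bound in Section 6. Section 7 treats prescribed centroids, and Section 8 lists what remains open.

## 2 Preliminary notation and problem definition

The input is a directed graph $G=(V,E)$ with $n$ nodes, features $a(v)\in\mathbb Q^d$, an integer $1\le k\le n$, and positive rational penalties $\lambda_f,\lambda_b$. Reversing the order of the groups exchanges the penalties, so we assume $\lambda_f\le\lambda_b$. We write

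$$\rho=\lambda_b/\lambda_f\qquad\text{and}\qquad\lambda=(\lambda_f+\lambda_b)/2 .$$

For $S\subseteq V$, let $L_2(S)=\min_\mu\sum_{v\in S}\|a(v)-\mu\|^2$, and let $\partial(S)$ be the number of edges with exactly one end in $S$. A *$k$-partition* $\mathcal S=S_1,\dots,S_k$ of $V$ has $k$ non-empty groups. Let $L(\mathcal S)=\sum_iL_2(S_i)$, and let $X(\mathcal S)=\frac12\sum_i\partial(S_i)$ be the number of cross edges. An edge from $S_i$ to $S_j$ is forward if $i<j$ and backward if $i>j$.

**Problem 1 (DGS).** Find an ordered $k$-partition minimizing
$$q(\mathcal S)=L(\mathcal S)+\lambda_f\cdot\#\{\text{forward edges}\}+\lambda_b\cdot\#\{\text{backward edges}\}.$$

**Problem 2 (DGS-PARTITION-NE).** Given also centroids $\mu_1,\dots,\mu_k$, minimize the same cost with $L_2(S_i)$ replaced by $\sum_{v\in S_i}\|a(v)-\mu_i\|^2$.

We will use three simple facts.

- Every ordered partition has $q\ge L+\lambda_fX$.
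- The cheaper of an ordered partition and its reverse has $q\le L+\lambda X$.
- If $L+\lambda X>0$, then $L+\lambda X\ge\tau$. Here $\tau$ is the minimum of $\lambda_f$ and all non-zero values $\frac12\|a(u)-a(v)\|^2$.

**Theorem 1.** *Suppose that $k$-means in $\mathbb R^d$ has a polynomial-time $\alpha$-approximation. For every fixed $\epsilon>0$, we can find in polynomial time an ordered $k$-partition $\mathcal S$ such that, for every $k$-partition $\mathcal S^*$,*
$$q(\mathcal S)\le L(\mathcal S)+\lambda X(\mathcal S)\le(1+\epsilon)\big[(1+2\alpha)L(\mathcal S^*)+(\lambda_f+\lambda_b)X(\mathcal S^*)\big].$$
*In particular, DGS has a $(1+\epsilon)\max(1+2\alpha,1+\rho)$-approximation.*

A *unique game* consists of variables $U$ and a list of constraints $(u,u',\pi)$, where $u\ne u'$ and $\pi$ is a permutation of $[N]$. An assignment $i:U\to[N]$ satisfies the constraint if $\pi(i(u))=i(u')$. The Unique Games Conjecture (UGC) [2] states that for every $\zeta>0$ there is an $N$ for which it is NP-hard to distinguish two cases: some assignment satisfies a $1-\zeta$ fraction of the constraints, or none satisfies more than a $\zeta$ fraction. A proof was released as a preprint in 2026 [3]. We keep the statement as an explicit assumption.

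**Theorem 2.** *Assume UGC, and fix $0<\lambda_f\le\lambda_b$ and $0<\epsilon<1$. There is a constant $k$ for which approximating DGS within $1+\rho-\epsilon$ is NP-hard. This holds for simple acyclic graphs with $d=1$, even if the algorithm may return any number of groups.*

**Corollary 1.** *For every $\epsilon>0$, the ratio $(1+\epsilon)(1+\rho)$ is attainable in polynomial time in each of the following cases:*

*(a) $d$ is fixed and $\rho\ge2$;*

*(b) $\rho\ge13$;*

*(c) $k$ is fixed;*

*(d) the output may have up to $4k$ groups.*

*Assuming UGC and $\mathrm P\ne\mathrm{NP}$, the factor $1+\rho$ cannot be replaced by a smaller constant independent of $k$ in any of these cases.*

## 3 Related work

**Metric labeling.** With fixed centroids, equal penalties and empty groups allowed, DGS is a case of uniform metric labeling. This problem has 2-approximations by linear programming [4] and by expansion moves [5]. Fan and Guan [6] study expansion moves for least-squares estimation on graphs. Our moves, and the idea of summing their effect over the groups of a reference solution, come from [5].

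**Non-empty groups.** Without features and with equal penalties, DGS is minimum $k$-cut, which has a 2-approximation [7]. Running such an algorithm after a labeling algorithm gives the factor 4 on the edges. Theorem 3 handles both tasks with the factor $2+\epsilon$. For $\lambda_f=0$, DGS contains feedback arc set and has no constant ratio under UGC [1].

**Clustering with side conditions.** The $k$-means problem has approximation schemes in fixed dimension [8, 9] and a $(6.357+\epsilon)$-approximation in general [10]. Later improvements, such as [11], can also be used in Theorem 1. A common way to handle side conditions is to cluster and assign separately. For recurrent segmentation on the line, this gives the factor 5 in squared loss [12]. For fair $k$-means, Song, Mo and Ding [13] solve a relaxation over many candidate centroids and then cluster the result, obtaining $1+4\alpha+\epsilon$. Section 5 follows their plan and adds the quadratic term that yields $1+2\alpha+\epsilon$. The candidate centroids are sample means, as in [14].

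**Lower bounds.** Manokaran et al. [15] turn integrality gaps for metric labeling into Unique Games hardness; see also [16]. They show in particular that 2 is optimal for uniform metric labeling with arbitrary assignment costs. We follow their general approach, and our decoding step is that of Chawla et al. [17]. To handle free centroids we use a distribution of Gravin, Sun and Tang [18].

## 4 Finding exactly $k$ groups with minimum cuts

In this section we are given a finite set $C$ of centroids. Several groups may share a centroid. Define

$$h_C(S)=\min_{c\in C}\sum_{v\in S}\|a(v)-c\|^2+\lambda\,\partial(S).$$

A *fractional $k$-partition* gives weights $y_S\ge0$ to the non-empty subsets of $V$ so that $\sum_Sy_S=k$ and $\sum_{S\ni v}y_S=1$ for every $v$. Let $H_C$ be the minimum of $\sum_Sy_Sh_C(S)$ over all fractional $k$-partitions.

**Theorem 3.** *Given $C$ with $|C|\le k$, a number $T>0$ with $T\ge H_C$, and $\epsilon>0$, Algorithm 1 finds a $k$-partition with $L+\lambda X\le(1+\epsilon)T$. Its running time is polynomial in the input size and $1/\epsilon$.*

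The algorithm maintains a partition into any number of parts, each with a centroid from $C$. If the part of $v$ has centroid $c$, the *price* of $v$ is

$$p(v)=\|a(v)-c\|^2+\tfrac\lambda2\cdot\#\{\text{cross edges at }v\}.$$

Write $p(S)=\sum_{v\in S}p(v)$. The current cost is $F=p(V)$. To *expand* a non-empty set $S$, we remove its nodes from their parts and make $S$ a new part, with the centroid attaining $h_C(S)$.

An expansion may destroy existing parts. We therefore keep a set $R$ of marked nodes lying in distinct parts, and charge $\gamma$ for each mark that an expansion covers. The value of $\gamma$ is the unused budget per missing mark.

> **Algorithm 1.**
> 1. Start with the single part $V$ and any centroid in $C$.
> 2. While $F>(1+\epsilon)T$, expand a non-empty $S$ minimizing $h_C(S)-p(S)$.
> 3. Set $R\gets\emptyset$. While $|R|<k$:
>    - set $\gamma\gets((1+\epsilon)T-F)/(k-|R|)$;
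>    - expand a non-empty $S$ minimizing $h_C(S)-p(S)+\gamma|R\cap S|$;
>    - replace $R$ by $R\setminus S$ together with one node of $S$.
> 4. While there are more than $k$ parts, merge two parts with the same centroid.

We first bound the effect of one expansion.

**Lemma 1.** *After expanding $S$, the cost is $F'\le F+h_C(S)-p(S)$. If $S$ minimizes the right-hand side and $T\ge H_C$, then $F'-T\le(1-1/k)(F-T)$.*

*Proof.* The feature terms on the two sides of the first inequality agree. An edge with no end in $S$ is unaffected. An edge inside $S$ contributes $0$ to both sides. An edge with one end in $S$ contributes $\lambda$ to the left and at least $\lambda$ to the right.

For the second claim, let $y$ attain $H_C$. Then $\sum_Sy_S(h_C(S)-p(S))=H_C-F$. The weights sum to $k$, so some $S$ has $h_C(S)-p(S)\le(T-F)/k$. ∎

*Proof of Theorem 3.* Fix a centroid $c\in C$ and a node that must lie in $S$. The objectives in Steps 2 and 3 are then $\lambda\partial(S)$ plus a sum of node weights. Hence each iteration needs at most $n|C|$ minimum $s$-$t$ cuts. By Lemma 1, Step 2 ends after polynomially many iterations.

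Consider an iteration of Step 3, and let $y$ attain $H_C$. Since $\sum_Sy_S|R\cap S|=|R|$,

$$\sum_Sy_S\big[h_C(S)-p(S)+\gamma(|R\cap S|-1)\big]=H_C-F-\gamma(k-|R|)\le-\epsilon T .$$

The bracket is therefore at most $-\epsilon T/k$ for the chosen set $S$. The new marks $R'$ still lie in distinct parts, and $|R'|=|R|+1-|R\cap S|\le k$. By Lemma 1,

$$(1+\epsilon)T-F'\ \ge\ \gamma(k-|R|)+\gamma(|R\cap S|-1)+\frac{\epsilon T}k\ =\ \gamma(k-|R'|)+\frac{\epsilon T}k .$$

If $|R'|=k$, the loop ends with $F'\le(1+\epsilon)T$. Otherwise the next value of $\gamma$ is larger by at least $\epsilon T/k^2$. Initially $\gamma\ge0$, and always $\gamma\le(1+\epsilon)T$. Thus the loop has $O(k^2(1+1/\epsilon))$ iterations.

We now have at least $k$ parts. If there are more than $k$, two of them share a centroid, and merging them does not increase $F$. Finally, $L+\lambda X\le F$. ∎

## 5 Choosing the centroids with a convex program

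Our next goal is a set $C$ for which $H_C$ is small. Let $\eta\le1/2$ be the reciprocal of an integer.

**Theorem 4.** *For fixed $\eta$, using one call to an $\alpha$-approximation for $k$-means, we can compute in polynomial time a set $C$ with $|C|\le k$ and a number $T>0$ such that, for every $k$-partition $\mathcal S^*$,*
$$H_C\le T\le(1+O(\eta))(1+2\alpha)L(\mathcal S^*)+2\lambda X(\mathcal S^*)+2\eta\tau .$$

### 5.1 Relaxation

Let $M$ be the set of means of all $\eta^{-2}$-tuples of feature vectors, with repetitions allowed. A *label* is a pair $\ell=(c_\ell,r_\ell)\in M\times V$. We use variables $x_{v\ell}$ with the constraints

$$0\le x_{v\ell}\le x_{r_\ell\ell},\qquad\sum_\ell x_{v\ell}=1\quad(v\in V),\qquad\sum_\ell x_{r_\ell\ell}=k.\tag{1}$$

Write $W_\ell=\sum_vx_{v\ell}$ and $m_\ell=\sum_vx_{v\ell}(a(v)-c_\ell)$. Define

$$A(x)=\sum_{v,\ell}x_{v\ell}\|a(v)-c_\ell\|^2,\qquad B(x)=\sum_\ell\frac{\|m_\ell\|^2}{W_\ell},\qquad D(x)=\sum_{(u,v)\in E}\sum_\ell|x_{u\ell}-x_{v\ell}|,$$

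where $0/0=0$. The term $B$ measures how far the points $c_\ell$ are from the true means of their fractional groups. The *bias* $b(x)\in\mathbb R^{nd}$ has blocks $b_v(x)=\sum_\ell x_{v\ell}(c_\ell-a(v))$.

We may take $\alpha$ to be rational. Let $\beta=(1+\eta)(1+17\eta)\alpha$ and

$$\Psi(x)=(1+\beta)A(x)+B(x)/\eta+\lambda D(x).$$

The function $\Psi(x)+\beta\|b(x)\|^2$ is convex on the polytope (1), with a Lipschitz constant of polynomial bit length. The ellipsoid method therefore gives, in polynomial time, a feasible $x$ that minimizes it up to an additive error $\eta^2\tau$. We fix this $x$ and write $b=b(x)$.

Now let $\mathcal S^*$ be any $k$-partition, and write $L^*=L(\mathcal S^*)$ and $X^*=X(\mathcal S^*)$. The mean of $t$ independent samples from a set $S$ has expected squared distance $L_2(S)/(t|S|)$ from the mean of $S$. So for each group $S$ of $\mathcal S^*$ there is a point of $M$ within squared distance $\eta^2L_2(S)/|S|$ of its mean. Pair this point with a node of $S$, and give the resulting label to all of $S$.

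This defines an integral solution $x^*$ of (1). Let $c^*(v)$ be the point chosen for the group of $v$, and let $b^*=b(x^*)$. Then

$$B(x^*)\le\eta^2L^*,\qquad\|b^*\|^2=A(x^*)=L^*+B(x^*),\qquad D(x^*)=2X^*.\tag{2}$$

The quantity that we need to control is

$$J=\sum_{v,\ell}x_{v\ell}\|c_\ell-c^*(v)\|^2=A(x)+A(x^*)-2\langle b,b^*\rangle.\tag{3}$$

When $A(x)\approx A(x^*)$, the triangle inequality bounds $J$ only by about $4L^*$. The next lemma shows that the quadratic term pays for the inner product in (3).

**Lemma 2.** $\Psi(x)-2\beta\langle b,b^*\rangle\le\Psi(x^*)+2\beta\eta A(x^*)+\eta\tau$.

*Proof.* Compare $x$ with the feasible point $x+\eta(x^*-x)$. By the near-optimality of $x$ and the convexity of $\Psi$,

$$0\le\eta\big(\Psi(x^*)-\Psi(x)\big)+2\beta\eta\langle b,b^*-b\rangle+\beta\eta^2\|b^*-b\|^2+\eta^2\tau .$$

Divide by $\eta$ and use $\|b^*-b\|^2\le2\|b^*\|^2+2\|b\|^2$. The coefficient of $\|b\|^2$ is then $2\beta(\eta-1)\le0$, so that term can be dropped. ∎

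### 5.2 Reducing the labels to $k$ centroids

Let $N=n|M|\eta^{-2}$. Form a multiset with $\lfloor Nx_{v\ell}\rfloor$ copies of $c_\ell$ for each pair $(v,\ell)$. Let $C$ be the output of the $k$-means algorithm on this multiset, and let $\pi_\ell$ be a point of $C$ nearest to $c_\ell$.

**Lemma 3.** $K:=\sum_\ell W_\ell\|c_\ell-\pi_\ell\|^2\le(1+17\eta)\alpha J$.

*Proof.* Let $\hat x_{v\ell}=\lfloor Nx_{v\ell}\rfloor/N$. Each node loses at most $\eta^2\le1/2$ of its mass in this rounding. Define $\hat K$ and $\hat J$ like $K$ and $J$, with $\hat x$ in place of $x$. The points $c^*(v)$ take at most $k$ values, so $\hat K\le\alpha\hat J$.

Let $e_v$ be the distance from $c^*(v)$ to $C$. For every $\ell$ we have $e_v^2\le2\|c^*(v)-c_\ell\|^2+2\|c_\ell-\pi_\ell\|^2$. Summing with the weights $\hat x_{v\ell}$ gives $\sum_ve_v^2\le4(\hat J+\hat K)\le8\alpha J$.

We also have $\|c_\ell-\pi_\ell\|^2\le(1+\eta)\|c_\ell-c^*(v)\|^2+(1+1/\eta)e_v^2$. Summing with the weights $x_{v\ell}-\hat x_{v\ell}$ gives

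$$K-\hat K\le(1+\eta)(J-\hat J)+16\eta\alpha J .$$

Adding $\hat K\le\alpha\hat J$ proves the claim. ∎

**Lemma 4.** *For any solution $x$ of (1) and any points $\pi_\ell\in C$,*
$$H_C\le\sum_{v,\ell}x_{v\ell}\|a(v)-\pi_\ell\|^2+\lambda D(x).$$

*Proof.* Consider the sets $\{v:x_{v\ell}>\theta\}$ for all $\ell$ and $0\le\theta<x_{r_\ell\ell}$, weighted by $d\theta$. Each contains $r_\ell$, and by (1) they form a fractional $k$-partition. The sets of label $\ell$ contain $v$ with total weight $x_{v\ell}$, and they separate $u$ from $v$ with total weight $|x_{u\ell}-x_{v\ell}|$. Using the centroid $\pi_\ell$ for these sets gives the bound. ∎

*Proof of Theorem 4.* Let $T$ be the right-hand side in Lemma 4 plus $\eta\tau$. Expanding the squares gives

$$\sum_{v,\ell}x_{v\ell}\|a(v)-\pi_\ell\|^2=A(x)+K+2\sum_\ell\langle m_\ell,c_\ell-\pi_\ell\rangle\le A(x)+B(x)/\eta+(1+\eta)K .$$

By Lemma 3, $(1+\eta)K\le\beta J$. Using (3), Lemma 2 and (2) in turn,

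$$\begin{aligned}T&\le\Psi(x)-2\beta\langle b,b^*\rangle+\beta A(x^*)+\eta\tau\\&\le\Psi(x^*)+\beta(1+2\eta)A(x^*)+2\eta\tau\\&\le\big[(1+2\beta+2\beta\eta)(1+\eta^2)+\eta\big]L^*+2\lambda X^*+2\eta\tau .\end{aligned}$$

The claim follows from $\beta=(1+O(\eta))\alpha$. ∎

### 5.3 Approximation guarantees

*Proof of Theorem 1.* Apply Theorem 4, and then Theorem 3 with accuracy $\eta$. Order the groups arbitrarily, and return the cheaper of this order and its reverse. With $Z=(1+2\alpha)L^*+2\lambda X^*$,

$$q\le L+\lambda X\le(1+O(\eta))Z+3\eta\tau .$$

If $Z>0$, then $Z\ge\tau$, and a small enough $\eta$ proves the claim. If $Z=0$ and $\eta<1/3$, then $L+\lambda X<\tau$, so the cost is $0$. ∎

*Proof of Corollary 1.* For (a), take $\alpha$ close to $1$ [8, 9]. For (b), take $\alpha=6.36$ [10].

In the other two cases it suffices to approach $2L^*+2\lambda X^*$, which is at most $(1+\rho)q(\mathcal S^*)$.

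For (c), try every set $C$ of at most $k$ feature vectors. Minimize $A+\lambda D$ over (1) with $M=C$, which is a linear program. Apply Theorem 3 with $T$ equal to the optimum plus $\eta\tau$, as Lemma 4 permits. By the sampling bound with $t=1$, the optimum is at most $2L^*+2\lambda X^*$ for some $C$. The additive term is handled as in the proof of Theorem 1.

For (d), start from the output of Theorem 1 with $\alpha=6.36$. Let $C$ consist of its group means and all means of four feature vectors. Then $H_C\le T:=1.25L^*+2\lambda X^*$, and initially $F-T\le12.5L^*+\epsilon Z$. Perform $3k$ expansions, each minimizing $h_C(S)-p(S)$. This leaves at most $4k$ parts. By Lemma 1, which does not restrict $|C|$,

$$F\le T+e^{-3}(12.5L^*+\epsilon Z)\le2L^*+2\lambda X^*+\epsilon Z .$$

Since $Z\le7(2L^*+2\lambda X^*)$, rescaling $\epsilon$ proves (d).

The lower bounds follow from Theorem 2. ∎

## 6 Computational complexity

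To prove Theorem 2 we need two constructions. The first produces features that no single centroid can serve well. The second encodes a unique game. Throughout, $\eta$ is the reciprocal of a large integer.

### 6.1 Features from nested intervals

We use the following result of Gravin, Sun and Tang [18, Lemma 2.4]. For every length and every $\delta>0$, there is a finitely supported random increasing sequence of positive integers with this property: the subsequences on any two index sets of equal size are within total variation distance $\delta$. By a small perturbation we may assume that the probabilities are rational.

Fix $s\ge2$. Let $z_0<\dots<z_{2s}$ be such a sequence for $\delta=\eta/(2s)$, and let $b=4/\eta$. Draw $\xi$ uniformly from $[0,1)$, independently of $z$. Let $I_j$ be the $b$-adic interval of length $b^{-z_{2j}}$ containing $\xi$. Thus $I_0\supset\dots\supset I_s$. Define

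$$P_j=\{I_0,\dots,I_s\}\setminus\{I_j\},\qquad j=0,\dots,s .$$

We call the finitely many possible values of the $P_j$ *chains*. If the longest interval of a chain $P$ is $[y,y+l)$, we set $a(P)=y$ and $w(P)=\eta/l^2$. The left endpoint $\mu$ of any interval in $P$ then satisfies

$$w(P)(a(P)-\mu)^2\le\eta.\tag{4}$$

**Lemma 5.** *Every real function $f$ on chains satisfies*
$$\Pr[f(P_0)=\dots=f(P_s)]\le\eta+\eta\,\mathbb E\big[w(P_0)(f(P_0)-a(P_0))^2\big].$$

*Proof.* Let $e_j=|f(P_j)-\xi|$, and let $r_j=b^{-z_{2j-1}}$ for $1\le j\le s$. If all $f(P_j)$ are equal, then so are all $e_j$. One of the following three events must then occur.

*The event $e_0>r_1$.* The longest interval of $P_0$ is $I_1$. It has length $l\le r_1/b$ and contains both $\xi$ and $a(P_0)$. Hence $|f(P_0)-a(P_0)|\ge(b-1)l$, which gives $w(P_0)(f(P_0)-a(P_0))^2\ge1/\eta$. By Markov's inequality, the probability of this event is at most the second term of the claim.

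*The event $r_{j+1}<e_j\le r_j$ for some $0<j<s$.* For a given $j$, the probability is $\Pr[e_j\le r_j]-\Pr[e_j\le r_{j+1}]$. The value $e_j$ depends only on $\xi$ and the even-indexed entries of $z$ other than $z_{2j}$. So the two terms describe the same event, evaluated on $(z_0,z_2,\dots,z_{2s})$ with $z_{2j}$ replaced by $z_{2j-1}$ and by $z_{2j+1}$, respectively. They differ by at most $\delta$. The sum over $j$ is at most $\eta/2$.

*The event $e_s\le r_s$.* Given $z$ and $P_s$, the point $\xi$ is uniform on $I_{s-1}$, whose length is at least $br_s$. The probability is at most $2/b=\eta/2$. ∎

### 6.2 Encoding a unique game

Let $\Sigma=\{0,1\}^\kappa$. Given a unique game, add the reverse of every constraint, and let $(u,u',\pi)$ be a uniformly random constraint. Then $u$ and $u'$ have the same distribution. Let $x,y$ be independent and uniform in $\Sigma^N$, and set $\theta=\eta/30$.

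We define a weighted undirected graph $\Gamma$ on $U\times\Sigma^N$ with two kinds of edges.

- *Cube edges* have total weight $\eta N$. They are distributed as the pair $(u,x),(u,x')$, where $x'$ is $x$ with one of its $\kappa N$ bits, chosen uniformly, flipped.
- *Constraint edges* have total weight $1/(\eta\theta)$. They are distributed as the pair $(u,x\circ\pi),(u',x)$, where $(x\circ\pi)_i=x_{\pi(i)}$.

For a function $g$ on $U\times\Sigma^N$, let $\operatorname{cut}(g)$ be the weight of the edges whose ends get different values. Let $\operatorname{dis}(g)=\Pr[g(u,x)\ne g(u,y)]$.

**Lemma 6.** *There is a $\zeta=\zeta(\kappa,\eta)>0$ with the following properties.*

*(i) If an assignment $i$ satisfies a $1-\zeta$ fraction of the constraints, then $\phi(u,x)=x_{i(u)}$ has $\operatorname{cut}(\phi)\le2\eta$.*

*(ii) If no assignment satisfies more than a $\zeta$ fraction, then every $g$ has $\operatorname{dis}(g)\le\eta+\eta\operatorname{cut}(g)$.*

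*Proof.* Friedgut's theorem [19] gives an integer $t=t(\kappa,\eta)$, independent of $N$, with the following property. Every Boolean function of total influence at most $\kappa/(\eta^2\theta)$ agrees with a Boolean function of at most $t$ bits on all but a $\theta$ fraction of inputs. Set $\zeta=\min(\eta^2\theta,\theta/t^2)$.

For (i), $\phi$ separates a $1/N$ fraction of the cube edges and at most a $\zeta$ fraction of the constraint edges.

For (ii), color the values of $g$ independently at random with two colors. This halves both $\operatorname{dis}$ and $\operatorname{cut}$ in expectation. It therefore suffices to prove $\operatorname{dis}(h)\le\eta/2+\eta\operatorname{cut}(h)$ for Boolean $h$, and we may assume $\operatorname{cut}(h)\le1/\eta$.

The cube edges show that $h(u,\cdot)$ has expected total influence at most $\kappa/\eta^2$. So Friedgut's theorem applies to all but a $\theta$ fraction of the variables $u$. We obtain a Boolean $h'$ with $\Pr[h\ne h']\le2\theta$ such that each $h'(u,\cdot)$ depends only on a set $T_u\subseteq[N]$ of at most $t$ coordinates. Since $h$ separates at most a $\theta$ fraction of the constraint edges, $h'$ separates at most a $5\theta$ fraction.

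Assigning each $u$ a random element of $T_u$ shows that at most a $t^2\zeta\le\theta$ fraction of the constraints have $\pi(T_u)\cap T_{u'}\ne\emptyset$. For every other constraint, $h'(u,x\circ\pi)$ and $h'(u',x)$ are independent. If the first has mean $p$, they differ with probability at least $p(1-p)$. This is half the probability that $h'(u,x)\ne h'(u,y)$. Hence $\operatorname{dis}(h')\le\theta+10\theta$, and

$$\operatorname{dis}(h)\le\operatorname{dis}(h')+4\theta\le15\theta=\eta/2 .\qquad∎$$

### 6.3 Reduction

*Proof of Theorem 2.* We first build an instance with weights on nodes and edges, and with penalties $1$ and $\rho$. The weights multiply the corresponding terms of the cost.

**Construction.** Let $s$ be a power of two, and choose $\kappa$ so that $|\Sigma|=s^2$. For each chain $P$, fix a bijection $\iota_P:\Sigma\to P\times\{0,\dots,s-1\}$. We call the second coordinate the *round*.

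Suppose that a chain $P'$ is obtained from $P$ by replacing one interval $I$ with another interval $I'$. Let $\psi$ map $(I,r)$ to $(I',r+1\bmod s)$ and fix every pair whose interval lies in $P\cap P'$. Then $\sigma_{PP'}=\iota_{P'}^{-1}\circ\psi\circ\iota_P$ is a permutation of $\Sigma$. We apply it to $\Sigma^N$ coordinatewise.

The nodes are the triples $(P,u,x)$. Such a node has feature $a(P)$ and weight $w(P)\Pr[P_0=P]\Pr[u,x]$. Let $(j,j')$ be a uniformly random ordered pair of distinct indices in $\{0,\dots,s\}$. There are two kinds of edges.

- *Inner edges.* For each $P$, place an arbitrarily oriented copy of $\Gamma$ on the nodes $(P,\cdot,\cdot)$, with weights multiplied by $\Pr[P_j=P]$.
- *Outer edges.* These have total weight $s$ and are distributed as $(P_j,u,x)\to(P_{j'},u,\sigma x)$, where $\sigma=\sigma_{P_jP_{j'}}$.

Let $k$ be $s$ times the number of intervals that occur in chains. It does not depend on the unique game.

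**Completeness.** Let $\phi$ be as in Lemma 6(i). Put $(P,u,x)$ in the group $\iota_P(\phi(u,x))$, and order the groups by increasing round, breaking ties arbitrarily. All $k$ groups are non-empty.

Use the left endpoint of $I$ as the centroid of the group $(I,r)$. By (4), the loss is at most $\eta$. The inner edges cost at most $2\eta\rho$.

Given the two chains, the group of the tail of an outer edge is uniform on $P_j\times\{0,\dots,s-1\}$. The group of its head is the image under $\psi$. So the edge crosses with probability $1/s$. It is backward only if, in addition, the round is $s-1$. The total cost is therefore at most

$$1+\rho/s+\eta(1+2\rho).\tag{5}$$

**Soundness.** Suppose that Lemma 6(ii) applies. Take any ordered partition, with any number of groups and any centroids, and let $Q$ be its cost. We may assume $Q\le1+\rho$. Let $g_P(u,x)$ be the group of $(P,u,x)$, and set $\eta'=\eta(2+\rho)$.

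The inner edges give $\mathbb E\operatorname{cut}(g_{P_{j'}})\le Q$, and hence $\mathbb E\operatorname{dis}(g_{P_{j'}})\le\eta'$. Given the chains, both $x$ and $\sigma x$ are uniform. Comparing each with an independent $y$ gives

$$\Pr\big[g_{P_{j'}}(u,\sigma x)\ne g_{P_{j'}}(u,x)\big]\le2\eta' .$$

So if we redirect every outer edge to end at $(P_{j'},u,x)$, the cost of the outer edges changes by at most $2s\rho\eta'$.

For fixed $(u,x)$, apply Lemma 5 with $f(P)$ equal to the centroid of the group $g_P(u,x)$. Averaging over $(u,x)$ shows that the nodes $(P_0,u,x),\dots,(P_s,u,x)$ all lie in one group with probability at most $\eta+\eta Q\le\eta'$.

If they do not, at least $s$ unordered pairs of them are separated. Among the $s(s+1)$ equally likely choices of $(j,j')$, each such pair gives one forward and one backward redirected edge. Consequently,

$$Q\ge(1-\eta')\frac s{s+1}(1+\rho)-2s\rho\eta'.\tag{6}$$

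Choose $s$ large and then $\eta$ small. The ratio of (6) to (5) becomes arbitrarily close to $1+\rho$.

**Removing the weights.** There is a polynomially bounded integer $K$ such that $K$ times every weight is a polynomially bounded integer. Let $h$ be the total edge weight times $K$, plus $\lceil(1+\rho)K\rceil$. Let $t$ be a multiple of the denominator of $\lambda_f$.

Replace each node of weight $\omega$ and feature $a$ by a block of $\lambda_fK\omega t^2+2h$ nodes with feature $a/t$. Make the block a complete bipartite graph, directed from left to right, with at least $h$ nodes on each side. Replace each edge of weight $\omega$ by $K\omega$ edges from the left side of its tail block to the right side of its head block, using a new tail for each. The graph is simple. It is acyclic because every edge runs from a left side to a right side.

A partition that splits a block cuts at least $h$ edges and costs at least $(1+\rho)\lambda_fK$. Any other partition corresponds to a partition of the weighted instance, of cost $Q$, say. Its cost lies between $\lambda_fKQ$ and $\lambda_fKQ+2hn'/t^2$, where $n'$ is the number of blocks. A polynomially large $t$ makes the last term at most $\eta\lambda_fK$, which preserves the gap. ∎

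## 7 Requiring every given centroid to be used

In DGS-PARTITION-NE each prescribed centroid needs its own non-empty group, so Theorem 3 does not apply. For $\lambda_f=0$ this problem has no constant ratio under UGC [1]. Any positive $\lambda_f$ allows a ratio independent of $k$.

**Theorem 5.** *DGS-PARTITION-NE has a polynomial-time $4\rho$-approximation.*

*Proof.* Let an optimal solution have feature cost $A^*$ and $X^*$ cross edges. Charge $\lambda_b$ for every cross edge and, at first, allow empty groups. The algorithm of [4] finds a labeling of cost at most $2(A^*+\lambda_bX^*)$.

Number the nodes. For each centroid index $i$ and node $r$, use a minimum cut to minimize $\sum_{v\in S}\|a(v)-\mu_i\|^2+\lambda_b\partial(S)$ over the sets $S$ whose smallest node is $r$. With these values as costs, find a cheapest matching of the $k$ indices to distinct nodes. The optimal groups have distinct smallest nodes, so the matching costs at most $A^*+2\lambda_bX^*$.

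Process the $k$ matched sets in increasing order of their smallest nodes, relabeling each set with its index. No later set contains the smallest node of an earlier one, so every group ends up non-empty.

A final cross edge either lies on the boundary of a matched set or crosses in the initial labeling. The total cost is thus at most

$$3A^*+4\lambda_bX^*\le4\rho(A^*+\lambda_fX^*).\qquad∎$$

Kumpulainen and Tatti solve DGS-PARTITION-NE on trees in time exponential in $k$, and ask whether it is NP-hard there.

**Theorem 6.** *DGS-PARTITION-NE is NP-hard on directed paths with $\lambda_f=\lambda_b=1$, when $k$ and $d$ are part of the input.*

*Proof.* Satisfiability is NP-hard when each variable occurs at most three times [20]. After eliminating and negating variables, we may assume that each of the $p$ variables has at most two positive occurrences and one negative occurrence. For a variable $x$, create labels $x^1,x^2,\bar x$ for these occurrences.

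We build a path whose nodes have lists of allowed labels. It consists of the following blocks.

- For each variable $x$, two adjacent nodes with lists $\{x^1,\bar x\}$ and $\{x^2,\bar x\}$.
- For each clause, one node whose list contains the labels of its occurrences.
- A final block of $3p+1$ nodes, each allowing all $3p$ labels and one extra label.

Between consecutive blocks we place a node whose list consists of a label allowed nowhere else. Let $k$ be the total number of labels.

A labeling that respects the lists and uses every label has at least $k-1$ cross edges. Equality holds exactly when every group is a subpath, and then no label is used in two blocks.

Given such a labeling, set $x$ to true exactly when $\bar x$ is used in the block of $x$. If a clause node uses $x^1$ or $x^2$, the block of $x$ must use $\bar x$, so $x$ is true. If it uses $\bar x$, then $x$ is false. Hence all clauses are satisfied.

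Conversely, take a satisfying assignment. Label the block of $x$ with $\bar x$ if $x$ is true, and with $x^1,x^2$ otherwise. Give each clause the label of a true occurrence. In the final block, give each unused occurrence label one node, and fill the rest with the extra label. Every group is then a subpath.

To encode the lists, let $\mu_i$ be $k$ times the $i$th unit vector of $\mathbb R^k$. Let $a(v)$ be $k$ times the indicator vector of the list $\Lambda_v$ of $v$. A label in the list costs $k^2(|\Lambda_v|-1)$, and any other label costs $2k^2$ more. So the optimum is at most $k-1+\sum_vk^2(|\Lambda_v|-1)$ exactly when the formula is satisfiable. ∎

## 8 Concluding remarks

We gave an approximation algorithm for the full DGS problem with positive penalties, with a ratio that does not depend on $k$. Under UGC, its ratio $1+\lambda_b/\lambda_f+\epsilon$ is optimal for $\lambda_b\ge2\lambda_f$ in fixed dimension, and for $\lambda_b\ge13\lambda_f$ in general.

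The results are theoretical. The convex program has $n^{O(1/\epsilon^2)}$ variables, and the constant $k$ in the lower bound is extremely large. Algorithm 1 needs only minimum cuts and can be run with centroids from any source.

Two gaps remain. For $1\le\rho<2$, fixed dimension and $k$ in the input, we have only placed the threshold between $1+\rho$ and $3$. In unrestricted dimension, the corresponding gap for $\rho<13$ is between $1+\rho$ and $14$. We also do not know the best ratio for DGS-PARTITION-NE.
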